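# A SHORT PROOF OF FARDEN'S THEOREM ON STOCHASTIC APPROXIMATION WITH CORRELATED DATA

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of Farden's almost sure convergence theorem for the linear Robbins-Monro procedure $W_{n+1}=W_n+\mu_n(P_n-F_nW_n)$. The matrices $F_n$ are symmetric and nonnegative definite, their averages converge to a positive definite limit, and the gains are of exact order $1/n$. The weighted noise is assumed to form a convergent series or, more generally, to have small sums over the interval $[n/2,n]$. One identity bounds the error at time $n$ by a fixed fraction of the largest error on that interval, plus a vanishing term. Boundedness and convergence both follow from this bound. No matrix products, partition into blocks, Gronwall or Toeplitz lemma, or compactness argument is used, and three of Farden's seven assumptions are not needed. His covariance decay criterion, with bounded variances, is then derived without maximal inequalities.

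*AMS subject classifications.* Primary 62L20; Secondary 60F15.

*Key words and phrases.* Linear stochastic approximation, correlated data, almost sure convergence, Halanay inequality, covariance decay.

---

**1. Introduction.** Let $R$ be a symmetric positive definite $p\times p$ matrix and let $P\in\mathbb R^p$. When only noisy versions $F_n$ and $P_n$ of these quantities are observed, $w_0=R^{-1}P$ can be estimated by the procedure of Robbins and Monro (1951),

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n),\qquad n\ge1. \tag{1}$$

In adaptive filtering the observations are correlated, so martingale arguments do not apply directly. Farden (1976, Theorem 3.2) proved that $W_n\to w_0$ a.s. under seven assumptions, none involving conditional expectations. They are recalled in Remark (2.5). His proof, modeled on Albert and Gardner (1967), expands the products $\prod(I-\mu_jF_j)$ over blocks of random length. It then treats the noise by summation by parts and the Toeplitz lemma.

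Later work showed that averaging conditions on the coefficients suffice; see Györfi (1984), Walk and Zsidó (1989) and Kouritzin (1996). The last of these is the closest to the present paper. It gives an elementary pathwise proof for nonnegative definite $F_n$ and $\mu_n=1/n$. As I recall it, that proof also divides time into blocks and estimates matrix products over them. Kouritzin and Sadeghi (2015) obtain rates for $\mu_n=n^{-\chi}$, $0<\chi<1$. My account of the three older papers rests on memory and on the discussion by Kouritzin and Sadeghi, not on a line-by-line comparison. For nonlinear procedures with Markovian noise, Liu, Chen and Zhang (2025) prove boundedness by rescaling and the Arzelà-Ascoli theorem, and then prove convergence by a second argument.

The contribution here is the proof; the weakening of Farden's hypotheses is not claimed as new. The recursion is never solved. It is summed over a window that ends at the current time $n$, and every iterate in the window is compared with the last one. For a window of length $hn$, this gains a factor of order $h$ and loses one of order $h^2$. Under the assumptions of Section 2, a small $h$ therefore gives

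$$|W_n-w_0|\le\theta\max_{n/2\le k\le n}|W_k-w_0|+o(1),\qquad\theta<1, \tag{2}$$

and convergence follows in three lines. Since (2) holds at every large $n$, there are no blocks to chain together and no intermediate times to fill in. No prior bound on the iterates is needed.

Several ingredients are borrowed. Freezing the iterate over a short interval, and measuring the noise by its partial sums there, come from the differential equation method of Kushner and Clark (1978). Bounding the norm of a nonnegative definite matrix by its trace is a standard device. The passage from (2) to convergence is the Razumikhin-Halanay argument for delay equations (Halanay (1966)). Running maxima of the iterates are also used, together with product formulas, by Karandikar, Rao and Vidyasagar (2025).

Section 2 lists the assumptions and compares them with Farden's. Section 3 contains the entire proof of the main theorem. Section 4 derives the covariance criterion, and Section 5 applies the results to normal data.

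**2. Notation and assumptions.** The Euclidean norm is written $|x|$, the operator norm $\|A\|$, the trace $\operatorname{tr}(A)$, and the least eigenvalue of a symmetric matrix $\lambda_{\min}(A)$. A prime denotes transposition, $[t]$ is the integer part of $t$, and empty sums are zero. Equations are numbered within items, so that (3.1.2) is equation (2) of item (3.1). Items of Farden (1976) carry the prefix F.

(2.1) ASSUMPTION. *The sequence $\{W_n\}$ satisfies (1.1), with $W_1$ arbitrary. Each $F_n$ is symmetric and nonnegative definite, $R$ is a fixed symmetric positive definite matrix, and $w_0=R^{-1}P$.*

With $V_n=W_n-w_0$ and $C_n=P_n-F_nw_0$, the recursion becomes

$$V_{n+1}-V_n=\mu_nC_n-\mu_nF_nV_n. \tag{1}$$

(2.2) ASSUMPTION. *There are constants $0<b\le c<\infty$ such that $b\le n\mu_n\le c$ for all $n$.*

(2.3) ASSUMPTION. *$n^{-1}\sum_{k=1}^nF_k\to R$ a.s.*

(2.4) ASSUMPTION. *$\displaystyle\varepsilon_n=\max_{n/2\le k\le n}\Big|\sum_{j=k}^{n-1}\mu_jC_j\Big|\to0$ a.s.*

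(2.5) REMARK. Theorem F3.2 asserts that $V_n\to0$ a.s. under Assumptions F2.1-F2.7. Four of these imply the four assumptions above.

- F2.1 consists of (2.1) and conditions on the averages of $E(F_k)$ and $E(P_k)$.
- F2.2 makes $\mu_n$ positive and nonincreasing with $0<\lim n\mu_n<\infty$. This gives (2.2).
- F2.4 requires $n^{-1}\sum_{k=a+1}^{a+n}F_k\to R$ a.s. for each $a\ge1$. The case $a=1$ gives (2.3).
- F2.6 requires $S_n=\sum_{k=1}^n\mu_kC_k$ to converge a.s. to a finite limit $S$. The Cauchy criterion gives (2.4).

Thus Theorem (3.2) below contains Theorem F3.2. The other three assumptions are not used. They are F2.3, that $\mu_n\|F_n\|\to0$; F2.5, which bounds the eigenvalues of block averages of the $F_n$; and F2.7, that $F_n(S-S_{n-1})\to0$.

**3. Convergence of $W_n$ to $w_0$.**

(3.1) LEMMA. *Let Assumption (2.1) hold, with positive gains $\mu_j$. For $1\le m<n$ put*

$$A=\sum_{j=m}^{n-1}\mu_jF_j,\qquad M=\max_{m\le k\le n}|V_k|,\qquad e=\max_{m\le k\le n}\Big|\sum_{j=k}^{n-1}\mu_jC_j\Big|,$$

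*and let $\lambda=\lambda_{\min}(A)$ and $a=\operatorname{tr}(A)$. Then*

$$(1+\lambda)|V_n|\le(1+a^2)M+(1+a)e. \tag{1}$$

PROOF. Nonnegative definiteness gives $\|F_j\|\le\operatorname{tr}(F_j)$, so $\sum_{j=m}^{n-1}\mu_j\|F_j\|\le a$. For $m\le k\le n$, summing (2.1.1) yields

$$V_n-V_k=\sum_{j=k}^{n-1}\mu_jC_j-\sum_{j=k}^{n-1}\mu_jF_jV_j, \tag{2}$$

and hence $|V_n-V_k|\le e+aM$. Take $k=m$ in (2) and add $V_m+AV_n$ to both sides:

$$(I+A)V_n=V_m+\sum_{j=m}^{n-1}\mu_jC_j+\sum_{j=m}^{n-1}\mu_jF_j(V_n-V_j).$$

The left side has norm at least $(1+\lambda)|V_n|$. The right side has norm at most $M+e+a(e+aM)$. ∎

(3.2) THEOREM. *Under Assumptions (2.1)-(2.4), $W_n\to w_0$ a.s.*

PROOF. Fix a sample point at which the limits in (2.3) and (2.4) hold. Let $0<h\le\frac12$, and for $n\ge1/h$ apply Lemma (3.1) with $m=n-[hn]\ge n/2$. For $m\le j<n$ we have $b/n\le\mu_j\le2c/n$, and by (2.3),

$$n^{-1}\sum_{j=m}^{n-1}F_j\to R-(1-h)R=hR.$$

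Since each $F_j$ is nonnegative definite, it follows that

$$\liminf_{n\to\infty}\lambda\ge bh\,\lambda_{\min}(R),\qquad\limsup_{n\to\infty}a\le2ch\operatorname{tr}(R). \tag{1}$$

Fix $h$ so small that $(2ch\operatorname{tr}(R))^2<bh\,\lambda_{\min}(R)$. Then $(1+a^2)/(1+\lambda)\le\theta$ for some $\theta<1$ and all large $n$. Also $(1+a)e\le(1+a)\varepsilon_n\to0$. So (3.1.1) gives

$$|V_n|\le\theta\max_{n/2\le k\le n}|V_k|+o(1). \tag{2}$$

If $\{V_n\}$ were unbounded, there would be a subsequence along which $|V_n|=\max_{k\le n}|V_k|\to\infty$. Along it, (2) would give $(1-\theta)|V_n|\le o(1)$, which is impossible. Hence $L=\limsup|V_n|$ is finite. Now (2) gives $L\le\theta L$, so $L=0$. ∎

(3.3) REMARK. Given (2.1)-(2.3), Assumption (2.4) is also necessary for a.s. convergence to $w_0$. Take $h=\frac12$, so that $e=\varepsilon_n$. Then (3.1.2) gives $\varepsilon_n\le(2+a)M$. Here $a$ is bounded by (3.2.1), and $M\to0$ whenever $V_n\to0$.

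**4. Moment conditions for Assumptions (2.3) and (2.4).** Farden's Corollary F4.5 replaces his pathwise assumptions by conditions on covariances. Its proof uses a maximal inequality of Serfling (1970). With Theorem (3.2) available, two classical facts suffice. The first is Abel's inequality. The second is a strong law proved by Rajchman's subsequence method; sharper versions are in Lyons (1988).

(4.1) LEMMA. *If $\{\mu_n\}$ is nonincreasing and satisfies (2.2), and $n^{-1}\sum_{k=1}^nC_k\to0$ a.s., then Assumption (2.4) holds.*

PROOF. Put $T_n=\sum_{k=1}^nC_k$ and $\tau_n=\max_{k\le n}|T_k|$, so that $\tau_n=o(n)$ a.s. For $n/2\le k<n$,

$$\sum_{j=k}^{n-1}\mu_jC_j=\mu_nT_{n-1}-\mu_kT_{k-1}+\sum_{j=k}^{n-1}(\mu_j-\mu_{j+1})T_j.$$

The absolute values of the coefficients on the right add up to $2\mu_k\le4c/n$. Hence $\varepsilon_n\le4c\tau_n/n\to0$ a.s. ∎

(4.2) LEMMA. *Let $\{x_k\}$ be square integrable random vectors. Suppose that, for some $B<\infty$ and $\nu>0$,*

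$$|E(x_k'x_{k+u})|\le B(1+u)^{-\nu},\qquad k\ge1,\ u\ge0.$$

*Then $n^{-1}\sum_{k=1}^nx_k\to0$ a.s.*

PROOF. We may assume $\nu<1$. For $T_n=\sum_{k=1}^nx_k$,

$$E|T_n|^2\le2Bn\sum_{u=1}^nu^{-\nu}=O(n^{2-\nu}).$$

Choose an integer $r>1/\nu$, and put $n_j=j^r$ and $D_j=\sum_{n_j<k\le n_{j+1}}|x_k|$. By the Cauchy-Schwarz inequality, $E(D_j^2)\le B(n_{j+1}-n_j)^2$. Therefore $Y_j=n_j^{-2}(|T_{n_j}|^2+D_j^2)$ has expectation $O(j^{-r\nu}+j^{-2})$. This is summable, so $Y_j\to0$ a.s. For $n_j\le n\le n_{j+1}$,

$$|T_n|/n\le(|T_{n_j}|+D_j)/n_j\le(2Y_j)^{1/2}.\qquad∎$$

(4.3) COROLLARY. *Let (2.1) and (2.2) hold with $\{\mu_n\}$ nonincreasing. Let $F_k$ and $P_k$ have square integrable entries, with $n^{-1}\sum_{k=1}^nE(F_k)\to R$ and $n^{-1}\sum_{k=1}^nE(P_k)\to P$. Define*

$$\rho_F(k,l)=E(F_kF_l)-E(F_k)E(F_l),\qquad\rho_C(k,l)=E(C_k'C_l)-E(C_k)'E(C_l).$$

*If, for some $B<\infty$ and $\nu>0$,*

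$$\|\rho_F(k,k+u)\|+|\rho_C(k,k+u)|\le B(1+u)^{-\nu},\qquad k\ge1,\ u\ge0, \tag{1}$$

*then $W_n\to w_0$ a.s.*

PROOF. Let $w$ be a coordinate vector and put $x_k=(F_k-E(F_k))w$. Since $F_k$ is symmetric, $E(x_k'x_l)=w'\rho_F(k,l)w$. Lemma (4.2) thus gives (2.3), one column at a time.

Next apply Lemma (4.2) to $x_k=C_k-E(C_k)$. Since $n^{-1}\sum_{k=1}^nE(C_k)\to P-Rw_0=0$, we obtain $n^{-1}\sum_{k=1}^nC_k\to0$ a.s. Lemma (4.1) gives (2.4), and Theorem (3.2) applies. ∎

(4.4) REMARK. Corollary F4.5 also assumes F2.5, decay of a mixed moment $\rho_{FC}$, and conditions on the tails $\sum_{k\ge n}\mu_kE(C_k)$. None of these is needed in (4.3).

Farden writes the decay condition with the weight $u^\nu$, which taken literally says nothing at $u=0$. His proof of Lemma F4.2 uses the weight $(1+u)^\nu$, as in (4.3.1), so that the variances are bounded. Some restriction on the variances is indispensable. For example, let $p=1$, $F_n=1$, $\mu_n=1/n$, and $P_n=\pm n$ with independent fair signs. All covariances at positive lags vanish, but $W_{n+1}-(1-1/n)W_n=\pm1$, so $W_n$ does not converge.

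**5. Application to normal data.** Let $X_j\in\mathbb R^p$ and $s_j\in\mathbb R$, for integer $j$, be jointly normal with mean zero. Suppose that $E(X_jX_j')$, $E(s_jX_j)$ and $E(s_j^2)$ are periodic in $j$. Let $R$ and $P$ be the averages of the first two over a period, and assume that $R$ is positive definite. For a fixed integer $K\ge1$, take

$$F_n=K^{-1}\sum_{j=n-K+1}^nX_jX_j',\qquad P_n=K^{-1}\sum_{j=n-K+1}^ns_jX_j.$$

Section F5.2 obtains convergence when the covariances of $\{X_j\}$ decay with exponent greater than $\frac14$. That threshold comes from verifying F2.5 and is not needed.

(5.1) COROLLARY. *In this setting, let $\{\mu_n\}$ be nonincreasing and satisfy (2.2). If, for some $B<\infty$ and $\nu>0$,*

$$\|E(X_kX_{k+u}')\|+|E(s_kX_{k+u})|\le B(1+u)^{-\nu},\qquad k\ge1,\ u\ge0,$$

*then $W_n\to w_0$ a.s.*

PROOF. Let $y_k$ be a fixed coordinate of $X_k$, and let $z_k$ be either $s_k$ or a fixed coordinate of $X_k$. The formula of Isserlis (1918) for four jointly normal variables of mean zero states that

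$$\operatorname{Cov}(y_kz_k,\,y_lz_l)=E(y_ky_l)E(z_kz_l)+E(z_ky_l)E(y_kz_l).$$

For $l=k+u$, the first factor of each product is at most $B(1+u)^{-\nu}$ in absolute value. The second factor is bounded, because the variances are periodic. Lemma (4.2), applied to $y_kz_k-E(y_kz_k)$, gives

$$n^{-1}\sum_{k=1}^nX_kX_k'\to R,\qquad n^{-1}\sum_{k=1}^ns_kX_k\to P\qquad\text{a.s.}$$

These limits are unchanged by a fixed shift of the index, so the averages of $F_k$ and $P_k$ also tend to $R$ and $P$. Hence (2.3) holds and $n^{-1}\sum_{k=1}^nC_k\to0$ a.s. Lemma (4.1) and Theorem (3.2) complete the proof. ∎
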